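# The Capacity of Stable Subspace-Preserving Recovery

Claude

*Autonomous unpublished manuscript*

## Abstract

In classical sparse recovery, the nullspace property determines how many measurements $\ell_1$-minimization needs. For subspace-preserving recovery, the corresponding condition is the subspace nullspace property (SNSP), but the ambient dimension that it requires has remained unknown. This paper determines that dimension, up to a logarithmic factor, when the number of classes is large and the SNSP holds with a fixed constant below $1/3$. For $n$ classes of dimension $d$ with $m$ points each, put $r^2=\min\{1,\log(em/d)/d\}$. Random subspaces and incoherence conditions need dimension about $r^{-2}\log n$. We show that the optimal dimension is $r^{-1}\log n$, up to a factor $\log(e/r)$. In particular, basis pursuit can stably recover signals supported on any one of $n$ blocks of size $d$ from $O(\sqrt d\log n)$ measurements when $n$ is large, and the exponent $1/2$ is optimal. The upper bound comes from dictionaries built with exterior products. The lower bound holds for every choice of subspaces, points and column normalization.

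## 1. Introduction

Data from several classes is often modeled by one low-dimensional subspace per class. Sparse methods for classifying and clustering such data write a point as a combination of other points with least $\ell_1$-norm, and read the class from the nonzero coefficients (Wright et al., 2009; Elhamifar & Vidal, 2013). Their correctness rests on the representation being *subspace-preserving*, meaning that it uses only points of the correct class.

Most guarantees for this property compare the incoherence between classes with an inradius within a class (Soltanolkotabi & Candès, 2012; You & Vidal, 2015). Exact characterizations are also available (Elhamifar & Vidal, 2013; Robinson et al., 2019). In particular, Kaba et al. (2021) showed that recovery succeeds for all points if and only if the data matrix has the *subspace nullspace property* (SNSP).

A necessary and sufficient condition lets us ask what the method can achieve at best. In the classical theory the answer is known: the nullspace property of order $d$ requires order $d\log(N/d)$ rows for $N$ columns, and random matrices attain this (Foucart & Rauhut, 2013, Ch. 9–10). To our knowledge there is no such result for subspace-preserving recovery. For $n$ random subspaces of dimension $d$ with $m$ points each, Soltanolkotabi & Candès (2012) obtained subspace-preserving representations of the data points in dimension of order $d\log(nm)/\log(m/d)$. The analogy suggests that this is optimal.

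We show that it is not. The optimal coefficient of $\log n$ is the *square root* of the coefficient for random subspaces. Our contributions are the following.

- We determine the ambient dimension needed for a stable form of the SNSP, up to one logarithmic factor, for all $d$ and $m$ and all large $n$ (Thm. 1).
- We prove a lower bound for all $n$ that makes no assumption on the subspaces, the points or their normalization (Thm. 2).
- We construct dictionaries with unit columns that attain the bound up to that factor (Thm. 3). For a single active block, they improve on $d\log n$ whenever both $d$ and $n$ are large (Cor. 1).

The two bounds match for stability constants below $1/3$ and large $n$. Sect. 6 states what remains open outside this range.

## 2. Preliminaries and Problem Formulation

### 2.1. Notation and Preliminaries

We write $[n]=\{1,\dots,n\}$. The convex hull of the columns of $X$ and $-X$ is $\mathcal K(X)$. For a compact symmetric convex set $\mathcal K$, the norm on its span with unit ball $\mathcal K$ is $\|\cdot\|_{\mathcal K}$, and the polar is $\mathcal K^\circ$. The letter $C$ denotes positive constants that may change from line to line. They are absolute unless a dependence is stated. For integers $m\ge d\ge1$ we put

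$$
r=r(d,m):=\min\Big\{1,\sqrt{\log(em/d)/d}\Big\}.
$$

Besides the Borsuk–Ulam theorem and Gaussian concentration, our theorems use three published results.

**Fact 1** (Pisier, 1989, Thm. 7.13; Carl, 1981). *Let $\mathcal K\subset\mathbb R^D$ be a symmetric convex body and $\alpha\in(1/2,1]$. Put*

$$
t_k:=C(\alpha-1/2)^{-1/2}(D/k)^{\alpha}.
$$

*After replacing $\mathcal K$ by a suitable invertible linear image, the following holds for all $k\ge1$. Each of $\mathcal K$ and $\mathcal K^\circ$ has a central section of codimension less than $k$ inside the Euclidean ball of radius $t_k$. Each can also be covered by $2^{k-1}$ Euclidean balls of radius $t_k$.*

The statement on sections is Pisier's theorem. The statement on coverings follows from it by Carl's inequality.

**Fact 2** (Carl & Pajor, 1988). *Let $B$ have $m$ columns of Euclidean norm at most $\beta$, and let $1\le k\le m$. There is a subspace of $\mathbb R^m$ of codimension less than $k$ on which*

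$$
\|Bc\|_2\le C\beta\sqrt{\log(1+m/k)/k}\;\|c\|_1 .
$$

**Fact 3** (Mangasarian & Shiau, 1987). *The solution set of a linear program is a Lipschitz function of the right-hand side, in Hausdorff distance, wherever it is nonempty.*

Consequently, the solution of least Euclidean norm depends continuously on the right-hand side.

### 2.2. Sparse Subspace Classification

An *$(n,d,m)$-dictionary* in $\mathbb R^D$ is a matrix $X=[X_1,\dots,X_n]$ in which each $X_i$ has at most $m$ columns and spans a $d$-dimensional subspace $\mathcal S_i$. The columns need not be normalized. We write $X_{-i}$ for the columns outside class $i$, and split coefficient vectors accordingly into $c_i$ and $c_{-i}$. We abbreviate $\mathcal K_i=\mathcal K(X_i)$ and $\mathcal K_{-i}=\mathcal K(X_{-i})$.

A point $y$ is classified by solving

$$
\min_c\|c\|_1\quad\text{s.t.}\quad Xc=y. \tag{1}
$$

By Thms. 1 and 2 of Kaba et al. (2021), all solutions are subspace-preserving, for all $y\in\bigcup_i\mathcal S_i$, exactly when each section $\mathcal S_i\cap\mathcal K_{-i}$ lies in the relative interior of $\mathcal K_i$. This is the geometric form of the SNSP. We study the following question.

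**(Q)** What is the least ambient dimension in which some $(n,d,m)$-dictionary satisfies the SNSP with a fixed margin?

The question differs from those studied for block sparse signals. With a decoder that uses the blocks, $O(d+\log n)$ measurements recover a signal on one block (Eldar & Mishali, 2009; Baraniuk et al., 2010). Lower bounds for general decoders and for structured $\ell_1$-isometries appear in Dirksen & Ullrich (2018) and Indyk & Razenshteyn (2013), and Nokleby et al. (2015) study the statistical capacity of noisy subspace classifiers. In (Q), the decoder is fixed to be (1), which does not use the labels. This is the feature that makes it applicable to clustering.

## 3. A Stable Nullspace Property and Its Capacity

We measure the margin as in the classical stable nullspace property (Foucart & Rauhut, 2013, Sect. 4.2).

**Definition 1** ($\kappa$-SNSP). *Let $0<\kappa<1$. A dictionary satisfies the $\kappa$-SNSP if $\mathcal S_i\cap\mathcal K_{-i}\subseteq\kappa\mathcal K_i$ for all $i$. Equivalently,*

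$$
\|X_i\eta_i\|_{\mathcal K_i}\le\kappa\|\eta_{-i}\|_1\qquad\text{for all }\eta\in\operatorname{Null}(X),\ i\in[n]. \tag{2}
$$

*We denote by $D_\kappa(n,d,m)$ the least $D$ for which such an $(n,d,m)$-dictionary exists in $\mathbb R^D$.*

The constant $\kappa$ controls how much mass leaks to the wrong classes. Let $\hat c$ solve (1) for $y=Xc$. Optimality gives

$$
\|X_i\hat c_i\|_{\mathcal K_i}+\|\hat c_{-i}\|_1\le\|X_ic_i\|_{\mathcal K_i}+\|c_{-i}\|_1 .
$$

Applying (2) to $c-\hat c$ yields $\|\hat c_{-i}\|_1\le\frac{1+\kappa}{1-\kappa}\|c_{-i}\|_1$. This factor is below $2$ exactly when $\kappa<1/3$.

Our main result answers (Q).

**Theorem 1.** *For each $\kappa\in(0,1/3)$ there is $C=C(\kappa)$ such that, for all $m\ge d\ge1$ and all $n\ge n_0(d,m,\kappa)$,*

$$
\frac{\log n}{C\,r\log(e/r)}\;\le\;D_\kappa(n,d,m)\;\le\;\frac{C\log n}{r}.
$$

*Proof.* Combine Thm. 2 and Thm. 3(a) below. ∎

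Thus the *capacity* $\limsup_{n\to\infty}\log n/D_\kappa(n,d,m)$ equals $r$, up to a factor of order $\log(e/r)$.

When $m=d$, condition (2) reads $\|\eta_i\|_1\le\kappa\|\eta_{-i}\|_1$. This is the classical stable nullspace property, imposed on $n$ disjoint supports of size $d$. In this case we have the following bounds for every $n$, proved in Sect. 5.

**Corollary 1.** *Let $\kappa\in(0,1/3)$ and $\varepsilon\in(0,1/2)$. There are $C,\gamma>0$, depending only on $\kappa$ and $\varepsilon$, such that for all $d\ge1$ and $n\ge3$,*

$$
\frac{\sqrt d\log n+d\sqrt{\log n}}{C\log(ed)}\;\le\;D_\kappa(n,d,d)\;\le\;C\Big(d^{1/2+\varepsilon}\log n+d(\log n)^{1-\gamma}\Big).
$$

### 3.1. Verification by Certificates

A vector $\nu\in\mathbb R^D$ is a *certificate of class $i$* if $\|X_i^\top\nu\|_\infty\le1$ and $\|X_{-i}^\top\nu\|_\infty\le\kappa$. The next lemma adds a margin to the dual condition of Robinson et al. (2019).

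**Lemma 1.** *The $\kappa$-SNSP holds if and only if, for every $i$ and $y\in\mathcal S_i$, some certificate $\nu$ of class $i$ has $\langle\nu,y\rangle=\|y\|_{\mathcal K_i}$.*

*Proof.* ⇐: If $y\in\mathcal S_i\cap\mathcal K_{-i}$, then $\|y\|_{\mathcal K_i}=\langle\nu,y\rangle\le\kappa$.

⇒: Take a linear functional $f$ on $\mathcal S_i$ with $|f|\le1$ on $\mathcal K_i$ and $f(y)=\|y\|_{\mathcal K_i}$. On $\mathcal S_i\cap\operatorname{im}(X_{-i})$ we have $|f|\le\kappa\|\cdot\|_{\mathcal K_{-i}}$. By the Hahn–Banach theorem, this restriction extends to $\operatorname{im}(X_{-i})$ with the same bound. The extension agrees with $f$ on their common domain, so both are restrictions of one functional $\nu$ on $\mathbb R^D$. ∎

**Example 1.** Some margin is needed in (Q). Let $u_1,\dots,u_n\in\mathbb R^2$ be unit vectors on distinct lines, and give class $i$ the columns $e_l\otimes u_i$, $l\in[d]$. The vectors $\sigma\otimes u_i$ with $\sigma\in\{\pm1\}^d$ are certificates with $\kappa=\max_{i\ne j}|\langle u_i,u_j\rangle|<1$. So the SNSP holds in dimension $2d$ for every $n$, but $\kappa\to1$ as $n\to\infty$.

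## 4. A Lower Bound for Arbitrary Dictionaries

**Theorem 2.** *Let $n\ge3$ and $0<\kappa<1$. If an $(n,d,m)$-dictionary in $\mathbb R^D$ satisfies the $\kappa$-SNSP, then*

$$
D\;\ge\;\frac{\max\big\{(1-3\kappa)\log n,\ (1-\kappa)\sqrt{d\log n}\big\}}{C\,r\log(e/r)}. \tag{3}
$$

The proof finds a class whose columns and certificates are all close to those of other classes. It then finds an optimal representation within that class along which the column differences nearly cancel. For the second step we use the Borsuk–Ulam theorem, as in the theory of nonlinear widths (DeVore et al., 1989).

Call $c$ *minimal* for $X_i$ if $\|c\|_1=\|X_ic\|_{\mathcal K_i}=1$.

**Lemma 2.** *Every odd continuous map from the coefficient space of $X_i$ to $\mathbb R^{d-1}$ vanishes at some minimal vector.*

*Proof.* Let $y$ lie on the relative boundary of $\mathcal K_i$. Among the solutions of $X_ic=y$ with least $\ell_1$-norm, let $c(y)$ have least Euclidean norm. It is minimal, and $y\mapsto c(y)$ is odd and, by Fact 3, continuous. The relative boundary is a symmetric $(d-1)$-sphere. Apply the Borsuk–Ulam theorem to the composition. ∎

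*Proof of Thm. 2.* We may assume that the columns span $\mathbb R^D$. Put $\mathcal K=\mathcal K(X)$, $L=2\log(e/r)$ and $\alpha=1/2+1/L$. Invertible linear maps preserve (2), so we may assume that $\mathcal K$ is in the position given by Fact 1. Let $k\ge1$ be the largest integer with $2^k<n$.

*Step 1: choosing a class.* Partition each of $\mathcal K$ and $\mathcal K^\circ$ into at most $2^{k-1}$ cells of Euclidean diameter at most $2t_k$. All columns lie in $\mathcal K$, and all certificates lie in $\mathcal K^\circ$.

In each cell of $\mathcal K$ that contains a column, select one column. Let $I$ be the set of classes of the selected columns. In each cell of $\mathcal K^\circ$ that contains a certificate of a class outside $I$, select one such certificate together with that class. Let $J$ be the set of these classes. Then $I\cap J=\emptyset$ and $|I|+|J|\le2^k<n$. Fix $i\notin I\cup J$.

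Replace each column of $X_i$ by the selected column in its cell, and call the result $X_i'$. The columns of $B:=X_i-X_i'$ have Euclidean norm at most $2t_k$.

*Step 2: minimal vectors have large images.* Let $c$ be minimal for $X_i$. By Lemma 1, some certificate $\nu$ of class $i$ has $\langle\nu,X_ic\rangle=1$. The columns of $X_i'$ come from classes other than $i$, so

$$
\|Bc\|_{\mathcal K}\ge\langle\nu,Bc\rangle\ge1-\kappa. \tag{4}
$$

Let $\nu'$ be the selected certificate in the cell of $\nu$. Its class lies outside $I\cup\{i\}$, so $|\langle\nu',Bc\rangle|\le2\kappa$. Hence

$$
1-3\kappa\le\langle\nu-\nu',Bc\rangle\le2t_k\|Bc\|_2. \tag{5}
$$

*Step 3: some minimal vector has a small image.* Put $d_0=\lceil d/2\rceil$. By Fact 2, there is a linear map $W$ into $\mathbb R^{d_0-1}$ such that $\|Bc\|_2\le Crt_k\|c\|_1$ whenever $Wc=0$. If $r=1$, we may simply take $W=0$.

By Fact 1, there is a subspace $\mathcal F$ of dimension less than $d_0$ such that $\mathcal K^\circ\cap\mathcal F^\perp$ has Euclidean radius at most $t_{d_0}$. Duality gives, for every $z\in\mathbb R^D$,

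$$
\min_{f\in\mathcal F}\|z-f\|_{\mathcal K}=\max_{\nu\in\mathcal K^\circ\cap\mathcal F^\perp}\langle\nu,z\rangle\le t_{d_0}\|z\|_2 .
$$

Since $\mathcal K$ is a polytope, the minimization is a linear program. Its minimizer $\Phi(z)$ of least Euclidean norm is odd and, by Fact 3, continuous in $z$.

The map $c\mapsto(Wc,\Phi(Bc))$ takes values in a space of dimension at most $2(d_0-1)\le d-1$. By Lemma 2 it vanishes at a minimal $c$. For this $c$,

$$
\|Bc\|_2\le Crt_k,\qquad\|Bc\|_{\mathcal K}\le Crt_kt_{d_0}.
$$

*Step 4: conclusion.* From (4) and (5) we obtain

$$
1-3\kappa\le Crt_k^2,\qquad 1-\kappa\le Crt_kt_{d_0}.
$$

Both inequalities have the form $\theta\le CrL\,u^{1+2/L}$, where $(\theta,u)$ is $(1-3\kappa,\ D/k)$ or $(1-\kappa,\ D/\sqrt{kd_0})$. If $u\le1/r$, then $u^{2/L}\le e$, and so $u\ge\theta/(CrL)$. If $u>1/r$, the same conclusion is immediate. Since $k\ge(\log n)/C$, this proves (3). ∎

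**Example 2.** The factor $\log(e/r)$ cannot be dropped from the second bound in (3). Take a graph on $[D]$ whose edges split into $n$ induced matchings of size $d$. Give class $i$ the columns $(e_a+e_b)/\sqrt2$ for the edges $ab$ of the $i$th matching. Every other edge has at most one endpoint in that matching. Hence $X_i\sigma$ is a certificate with $\kappa=1/2$ for every sign vector $\sigma$. Fischer et al. (2002) constructed such graphs with $D=O(d)$ and $n=d^{\Omega(1/\log\log d)}$.

We close the section with two comparisons. For unit columns, Lemma 2 and Fact 2 with $B=X_i$ give a point of norm at most $Cr$ on the relative boundary of $\mathcal K_i$. This recovers the known bound $Cr$ on its inradius.

**Relation with incoherence conditions.** The principal recovery condition of You & Vidal (2015) requires the incoherence between $\mathcal S_i$ and $X_{-i}$ to be below that inradius. Choosing one column from each class then gives $n$ unit vectors with inner products at most $Cr$ in absolute value. For small $r$ and large $n$, the rank bound of Alon (2009) gives $D\ge\log n/(Cr^2\log(e/r))$. So this condition cannot reach the dimension in Thm. 1.

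**Relation with random subspaces.** Suppose that the subspaces and their unit points are drawn independently and uniformly, with $CD\le n\le e^D$. With high probability, $\mathcal K_{-i}$ contains a Euclidean ball of radius $C^{-1}\sqrt{\log(n/D)/D}$ (Litvak et al., 2005). The SNSP then forces $D\ge\log(n/D)/(Cr^2)$. Random subspaces therefore also lose a factor of order $1/r$.

## 5. Near-Optimal Dictionaries from Exterior Products

**Theorem 3.** *Let $0<\kappa<1$. For all $n\ge2$ and $m\ge d\ge1$, there are $(n,d,m)$-dictionaries with unit Euclidean columns that satisfy the $\kappa$-SNSP in the following dimensions.*

*(a) $D\le Cr^{-1}\log n+Cm^3(2/r)^{C/r}$, where $C=C(\kappa)$.*

*(b) $D\le Cr^{-1-2\varepsilon}\log n+Cm^{C}$ for any $\varepsilon\in(0,1/2)$, where $C=C(\kappa,\varepsilon)$.*

We first describe the idea for $m=d$. Give each class a unit vector $\omega$ in the exterior power $\Lambda^k\mathbb R^d$, and take as its columns the vectors $e_l\wedge\omega$. For a sign vector $\sigma$, the natural certificate is $\sigma\wedge\omega$. Writing $\iota$ for contraction,

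$$
\langle\sigma\wedge\omega,\ e_l\wedge\omega'\rangle=\sigma_l\langle\omega,\omega'\rangle-\langle\iota_{e_l}\omega,\ \iota_\sigma\omega'\rangle .
$$

For typical $\omega$ and $\omega'$, the two contractions have norms about $\sqrt{k/d}$ and $\sqrt k$. If $k$ is a small multiple of $\sqrt d$, the last term is therefore small, however $\omega$ and $\omega'$ are related. Only $\langle\omega,\omega'\rangle$ has to be controlled pair by pair, which allows $\log n$ of order $\binom dk$. The ambient dimension $\binom d{k+1}$ is larger by a factor of only $d/k\asymp\sqrt d$.

The same pattern of $k$-subsets and $(k+1)$-subsets gives the gain in the coded caching scheme of Maddah-Ali & Niesen (2014), which suggested this construction.

### 5.1. The Points Within a Class

Put $w=\max\{1,\min\{d,\lfloor\log_5(m/d)\rfloor\}\}$. Split the coordinates of $\mathbb R^d$ into $s=\lceil d/w\rceil$ groups of sizes $w_l\le w$. Then

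$$
s\le Cr^{-2},\qquad 2^w\le2m/d. \tag{6}
$$

Write $z_l$ for the part of $z$ in group $l$, and define the dual pair of norms

$$
\|z\|_{1,2}=\sum_l\|z_l\|_2,\qquad\|v\|_{\infty,2}=\max_l\|v_l\|_2 .
$$

In each group choose a set $\mathcal N_l$ of unit vectors such that $\pm\mathcal N_l$ is a $1/2$-net of the sphere with at most $5^{w_l}$ points. If $w_l=1$, use a single vector. Put

$$
\mathcal Z=\bigcup_l\mathcal N_l,\qquad\mathcal V=\{v: v_l\in\pm\mathcal N_l\text{ for all }l\}.
$$

Then $|\mathcal Z|\le m$ and $|\mathcal V\times\mathcal Z|\le25^d$. The unit balls of $\|\cdot\|_{1,2}$ and $\|\cdot\|_{\infty,2}$ lie in $2\operatorname{conv}(\pm\mathcal Z)$ and $2\operatorname{conv}(\mathcal V)$, respectively. Every class will be an isometric copy of $\mathcal Z$.

### 5.2. Reduction to a Single Family of Matrices

For a matrix $M$ with $b$ columns, define normalized Frobenius and nuclear norms by $\|M\|_{(2)}=\|M\|_F/\sqrt b$ and $\|M\|_{(1)}=\|M\|_*/b$. Put $\delta=\kappa/90$.

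**Lemma 3.** *Let $A:\mathbb R^d\to\mathbb R^{a\times b}$ be linear with $\|A(z)\|_{(2)}=\|z\|_2$. Suppose that for every $(v,z)\in\mathcal V\times\mathcal Z$,*

$$
A(v)^\top A(z)=Q+Q',\qquad\|Q\|_{(2)}\le\mu,\qquad\|Q'\|_{(1)}\le\delta .
$$

*Then an $(n,d,m)$-dictionary with unit columns satisfies the $\kappa$-SNSP in dimension*

$$
D\le33\,a\,d^3+\frac{8a\mu^2}{b\,\delta^2}\log(5n\,25^d). \tag{7}
$$

*Proof.* Put $p=32d^3+\lceil8\mu^2\delta^{-2}b^{-1}\log(5n\,25^d)\rceil$. We work in $\mathbb R^{a\times p}$, whose dimension satisfies (7). Let $G\in\mathbb R^{b\times p}$ have independent $N(0,1/(bp))$ entries, and define $V_Gz=A(z)G$.

*Step 1: typical matrices.* For each $(v,z)$, use the singular value decomposition to write $Q'=P^\top P'$ with $\|P\|_{(2)},\|P'\|_{(2)}\le\sqrt\delta$. Call $G$ *typical* if:

1. $\|V_G^\top V_G-I\|_F\le1/(2\sqrt d)$;
2. $\|MG\|_F\le2\|M\|_{(2)}$ for each $(v,z)$ and each $M\in\{Q,Q^\top,P,P'\}$.

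Each entry of $V_G^\top V_G-I$ has mean zero. It is a centered average of $p$ independent Gaussian quadratic forms, each of variance at most $2$. Thus $\mathbb E\|V_G^\top V_G-I\|_F^2\le2d^2/p$, and by Markov's inequality the first condition fails with probability at most $1/4$.

The quantity $\|MG\|_F$ has mean at most $\|M\|_{(2)}$. As a function of the underlying standard Gaussian entries, its Lipschitz constant is at most $\|M\|_{(2)}/\sqrt p$. So the second condition fails with probability at most $4\cdot25^de^{-p/2}\le1/4$. Hence $G$ is typical with probability at least $1/2$.

*Step 2: choosing the classes.* We choose typical $G_1,\dots,G_n$ such that

$$
|\operatorname{tr}(G_i^\top QG_j)|\le\delta\qquad\text{for all }i\ne j\text{ and all }(v,z). \tag{8}
$$

Suppose that $G_1,\dots,G_{j-1}$ have been chosen, and draw $G_j$ afresh. Each new trace in (8) is a centered Gaussian of variance at most $4\mu^2/(bp)$. The probability that any of them exceeds $\delta$ in absolute value is at most

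$$
2n\,25^d\exp\!\big(-\delta^2bp/(8\mu^2)\big)\le2/5.
$$

So a typical choice satisfying (8) exists.

For $i\ne j$ and $(v,z)\in\mathcal V\times\mathcal Z$, we now have

$$
|\langle V_{G_i}v,V_{G_j}z\rangle|\le\delta+\|PG_i\|_F\|P'G_j\|_F\le5\delta .
$$

By convexity, $|\langle V_{G_i}v,V_{G_j}z\rangle|\le20\delta\|v\|_{\infty,2}\|z\|_{1,2}$ for all $v,z\in\mathbb R^d$.

*Step 3: normalization.* Put $R_i=(V_{G_i}^\top V_{G_i})^{-1/2}$, so that $U_i=V_{G_i}R_i$ is an isometry. Typicality gives $\|R_i-I\|_{\rm op}\le1/(2\sqrt d)$. Hence $R_i$ has operator norm at most $3/2$ for both $\|\cdot\|_{1,2}$ and $\|\cdot\|_{\infty,2}$. Therefore

$$
|\langle U_iv,U_jz\rangle|\le45\delta\,\|v\|_{\infty,2}\|z\|_{1,2}\qquad(i\ne j). \tag{9}
$$

Let the columns of $X_i$ be $U_iz$, $z\in\mathcal Z$. Every $v$ in the polar of $\operatorname{conv}(\pm\mathcal Z)$ has $\|v\|_{\infty,2}\le2$. By (9), $U_iv$ is then a certificate of class $i$ with constant $90\delta=\kappa$. For every $y\in\mathcal S_i$, one of these certificates attains $\|y\|_{\mathcal K_i}$. Lemma 1 finishes the proof. ∎

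### 5.3. The Construction

We now construct $A$. Anticommuting matrices handle the coordinates within a group. Tensor powers reduce the additive term in Thm. 3.

**Lemma 4.** *Let $q,k,t$ be positive integers with $q\ge2k$ and $q^t\ge s$. There is a linear $A:\mathbb R^d\to\mathbb R^{a\times b}$ with*

$$
\|A(z)\|_{(2)}=\|z\|_2,\qquad a/b\le(q/k)^t,\qquad a\le2^wq^{(k+1)t}.
$$

*For every $(v,z)\in\mathcal V\times\mathcal Z$, it satisfies $A(v)^\top A(z)=\sum_{J\subseteq[t]}M_J$, where*

$$
\|M_J\|_{(2)}\le2^tk^{|J|/2},\qquad\|M_J\|_{(1)}\le2^t(k/\sqrt q)^{|J|}. \tag{10}
$$

*Proof.* For $j\in[q]$, let $E_j:\Lambda^k\mathbb R^q\to\Lambda^{k+1}\mathbb R^q$ be the exterior product with $e_j$. Let $F_j:\Lambda^k\mathbb R^q\to\Lambda^{k-1}\mathbb R^q$ be contraction with $e_j$. In the standard orthonormal bases,

$$
E_{j'}^\top E_j=\mathbf 1_{j=j'}I-F_j^\top F_{j'},\qquad\binom qk^{-1}\operatorname{tr}(F_j^\top F_{j'})=\frac kq\mathbf 1_{j=j'},\qquad\|F_j\|_{\rm op}\le1. \tag{11}
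$$

Take real symmetric anticommuting matrices $\Gamma_1,\dots,\Gamma_w$ of order $2^w$ with $\Gamma_j^2=I$. For example, take $\Gamma_j=Z^{\otimes(j-1)}\otimes T\otimes I^{\otimes(w-j)}$, where $Z=\operatorname{diag}(1,-1)$ and $T$ swaps the two coordinates. Then $\Gamma(y)=\sum_jy_j\Gamma_j$ satisfies $\Gamma(y)^2=\|y\|_2^2I$.

Label the groups by distinct elements $l\in[q]^t$. Pad short groups and unused labels with zeros. With $\lambda=1-k/q\ge1/2$, define

$$
A(z)=\lambda^{-t/2}\sum_{l\in[q]^t}E_{l_1}\otimes\cdots\otimes E_{l_t}\otimes\Gamma(z_l).
$$

Here $a=2^w\binom q{k+1}^t$ and $b=2^w\binom qk^t$, which gives the stated size bounds. By (11), the summands are orthogonal in the Frobenius inner product, and $\|A(z)\|_{(2)}=\|z\|_2$.

Let $z\in\mathcal Z$ be supported on group $l$. Write $F_{l,J}$ for the tensor product with factor $F_{l_u}$ at each position $u\in J$ and the identity at the other positions in $[t]$. Expanding each factor of $A(v)^\top A(z)$ by (11) gives the required sum, with

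$$
M_J=(-1)^{|J|}\lambda^{-t}P_J^\top P_J',\qquad P_J=F_{l,J}\otimes I,\qquad P_J'=\sum_{l'}F_{l',J}\otimes\Gamma(v_{l'})\Gamma(z_l).
$$

The last sum runs over the $q^{|J|}$ labels $l'$ that agree with $l$ outside $J$. Its terms are orthogonal, and each has squared normalized Frobenius norm at most $(k/q)^{|J|}$. Consequently,

$$
\|P_J'\|_{(2)}\le k^{|J|/2},\qquad\|P_J\|_{(2)}=(k/q)^{|J|/2},\qquad\|P_J\|_{\rm op}\le1.
$$

Now (10) follows from $\|P^\top P'\|_{(2)}\le\|P\|_{\rm op}\|P'\|_{(2)}$ and $\|P^\top P'\|_{(1)}\le\|P\|_{(2)}\|P'\|_{(2)}$. ∎

*Proof of Thm. 3.* (a) Constants may depend on $\kappa$. Take $t=1$, $k=\lceil\delta\sqrt s/2\rceil$ and $q=\lceil(2k/\delta)^2\rceil$. Then $q\ge\max\{s,2k\}$. By (10), Lemma 3 applies with $Q=M_\emptyset$, $Q'=M_{\{1\}}$ and $\mu=2$.

By (6), $k\le C/r$ and $q\le Ck^2$. Hence $a/b\le C/r$ and $a\le(2m/d)(2/r)^{C/r}$. Substituting into (7) proves (a).

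(b) Constants may depend on $\kappa$ and $\varepsilon$. Choose an integer $h\ge2$ with $4h^{-\varepsilon}\le\delta$, and then an integer $k$ with $k^\varepsilon\ge16h$. Put $q=(hk)^2$. Let $t$ be the least positive integer with $q^t\ge s$, so that $q^t\le qs$.

Let $Q$ be the sum of the $M_J$ with $|J|\le\varepsilon t$, and let $Q'$ be the sum of the others. By (10),

$$
\|Q'\|_{(1)}\le(4h^{-\varepsilon})^t\le\delta,\qquad\|Q\|_{(2)}\le\mu:=4^tk^{\varepsilon t/2}.
$$

Moreover,

$$
\frac{a\mu^2}{b}\le\big(16h\,k^\varepsilon\sqrt q\big)^t\le q^{(1/2+\varepsilon)t}\le Cr^{-1-2\varepsilon},\qquad a\le2^w(qs)^{k+1}\le Cm^C.
$$

Substituting into (7) proves (b). ∎

*Proof of Cor. 1.* The lower bound is Thm. 2 with $r=d^{-1/2}$.

For the upper bound, note that (2) is preserved when two dictionaries are combined block-diagonally, class by class, because both of its sides add. Let $C_1$ be the constant in Thm. 3(b), and put $d'=\min\{d,\lceil(\log n)^{1/C_1}\rceil\}$. Split $d$ into at most $2d/d'$ parts of size at most $d'$. Each part needs dimension at most $C(d')^{1/2+\varepsilon}\log n$. The total is at most $Cd\,(d')^{-1/2+\varepsilon}\log n$, which gives the claim with $\gamma=(1/2-\varepsilon)/C_1$. ∎

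The certificates in Lemma 3 lie in the class subspace itself. These dictionaries therefore satisfy the universal dual condition of Robinson et al. (2019), so orthogonal matching pursuit is subspace-preserving on them as well.

## 6. Conclusion

We have determined, up to a logarithmic factor, the exponential rate at which the number of classes can grow with the ambient dimension under the stable SNSP. The rate is $r$, whereas random subspaces and incoherence conditions are limited to about $r^2$. In contrast to classical sparse recovery, random dictionaries are thus far from optimal. The lower bound also shows that, for large $d$ and $n$ and polynomially many points per class, no choice of data or normalization lets basis pursuit reach dimension $O(d+\log n)$ in general.

Three questions remain open:

- Is the factor $\log(e/r)$ in Thm. 1 needed?
- Does Thm. 1 hold for $\kappa\in[1/3,1)$? In that range Thm. 2 gives only its second bound.
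- What is the correct power of $\log n$ in the second term of Cor. 1? We have shown that it is at least $1/2$ and strictly less than $1$.
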